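\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ez}{\mathbb E_0}
\newcommand{\Pe}{P_{\mathrm e}}
\newcommand{\Nf}{N_{\mathrm{fr}}}
\newcommand{\X}{\mathcal X}

\title{Second-best Beam Shaping: The Optimal Misalignment Exponent of Large Arrays in Rayleigh Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Millimeter-wave links must locate a propagation path with a fixed number of noisy pilots. In this paper, the best exponential decay rate of the misalignment probability is determined over all adaptive policies and all beam shapes. The model has one path in one of $n\ge16$ sectors, independent Rayleigh fading across slots, a per-slot power limit, noiseless feedback, and a known narrow-beam signal-to-noise ratio (SNR) of at most $(n-1)^2/16$. This range contains any fixed pre-beamforming SNR once the array is large enough. The optimal exponent is given by one scalar equation. It is attained by leaving the most likely sector dark and spreading the power evenly over the next few, with a width that adapts to the belief. At fixed pre-beamforming SNR, it tends to a positive constant as $n$ grows, whereas every narrow-beam policy has exponent $O(\ln n/n)$. The narrow-beam problem is also solved, for any number $K$ of paths, any $n>K$ and any SNR, under a condition met by Rayleigh, Gaussian, Poisson and binary feedback: scanning the $K$th-best or the $(K+1)$th-best sector attains the optimal exponent.
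\end{abstract}
\begin{IEEEkeywords}
Millimeter-wave, beam-alignment, error exponent, active hypothesis testing
\end{IEEEkeywords}

\section{Introduction}
A millimeter-wave base station (BS) must find the direction of its user before it can benefit from its array gain. Slots spent on this search carry no data, and a wrong decision wastes the rest of the frame. The design question is therefore how fast the misalignment probability can fall with the number of pilots, and which beams make it fall that fast.

Decay rates have been computed for particular schemes, such as exhaustive and hierarchical search \cite{liu} and two-stage elimination \cite{li}. Adaptive beamwidths are studied in \cite{kaspi,chiu1,chiu2}, mainly for fine resolution and a variable number of pilots. For a fixed number of pilots and Rayleigh fading, Hussain and Michelusi \cite{hm} proposed to point a narrow beam at the sector with the \emph{second-best} preference. They showed that this choice maximizes an upper and a lower bound on the Q-function, and that it performs well in simulation. Their work does not give the decay rate, and it does not consider other beam shapes.

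Rank-based rules have a longer history in search theory. Casta\~n\'on \cite{cast} proved that either of the two most likely cells is an optimal choice when the noise satisfies a symmetry condition, which Rayleigh fading violates. When the stopping time is free, Cohen and Zhao \cite{cz} proved that rank-based rules are asymptotically optimal, and Gaussian scanning from a uniform prior was recently solved exactly \cite{sks}. A fixed deadline makes the problem harder. For general active testing, \cite{nav} gives bounds that need not meet, and \cite{kom,vij} express the exponent as the value of a dynamic game, which is hard to compute beyond a few hypotheses. A game formula for feedback codes over finite channels is given in \cite{zong}. To our knowledge, neither the optimal exponent of beam-alignment with shaped beams nor a policy that attains it was known.

In this paper, we find both, with a converse that covers every adaptive policy. Theorem~\ref{thm:A} treats arbitrary beam shapes, for one Rayleigh-faded path, $n\ge16$ sectors and narrow-beam SNR at most $(n-1)^2/16$. Its policy illuminates the sectors ranked $2,\dots,w+1$ with equal power and adapts $w$. Thus the principle of \cite{hm}, not to illuminate the leader, survives optimization over all beams. The restriction to narrow beams does not: it loses a factor of $1.95$ in the exponent at the $0$\,dB operating point of \cite{hm}, and an unbounded factor as the array grows. Theorem~\ref{thm:B} gives the exact narrow-beam exponent for several paths, for all noise laws whose Chernoff curve does not cross its mirror image. Both theorems concern exponents, not exact optimality at a finite horizon.

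Several ingredients of the proofs are borrowed. Tilted posteriors come from feedback coding \cite{zig,nak}, and beams formed from sorted posteriors appear in \cite{chiu2}. Ending a converse with a contest between two hypotheses is the idea of Berlekamp's three-message bound \cite{ber}, and the exponents of such a contest are known \cite{hay}. We add a cap on the weight of the leader, a converse matched to that cap, and the exact solution of the resulting beam optimization.

Sec.~\ref{sec:model} describes the model, Sec.~\ref{sec:sol} develops the results, Sec.~\ref{sec:num} evaluates them, and Sec.~\ref{sec:conc} concludes. The theorems are proved in the appendices.

\section{System Model}\label{sec:model}
The angular space is divided into sectors $\mathcal I=\{1,\dots,n\}$, and we write $N\triangleq n-1$. A frame has $\Nf$ slots, of which the first $L$ are used for beam-alignment. In slot $k=0,\dots,L-1$, the BS chooses a beam $A_k$ and receives a measurement $Y_k$ over a noiseless feedback link. Given the paths and the beam, $Y_k$ is independent of the past. The noise laws are known to the BS. We consider two codebooks.

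\noindent\textbf{Shaped beams (Model A):} There is one path, in sector $X\in\mathcal I$. A beam is a power profile $a\in\mathbb R^n$ with $a_i\ge0$ and $\sum_i a_i\le\rho$, where $\rho>0$ is the narrow-beam SNR. Given $X=i$, the normalized received power $Y_k$ is exponential with mean $1+a_i$. We let $f_0(y)=e^{-y}$.

This is the Rayleigh model of \cite{hm} with its codebook enlarged. If the $n$ sectors have orthonormal steering vectors, the profiles above are exactly those produced by beamforming vectors of norm at most one. With main-lobe gain $G$, side-lobe gain $g$ and pre-beamforming SNR $\Lambda$ as in \cite{hm}, we have $\rho=(G-g)\Lambda/(1+g\Lambda)$.

\noindent\textbf{Narrow beams (Model B):} There are $K$ paths, $1\le K<n$, in a set $X$ of $K$ sectors. A beam is a single sector $a\in\mathcal I$. The density of $Y_k$ is $f_1$ if $a\in X$ and $f_0$ otherwise, where $f_0$ and $f_1$ are positive densities of two distinct laws. The model of \cite{hm} is the case $K=1$ with exponential densities of means $1$ and $1+\rho$.

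\noindent\textbf{Beam-alignment:} Let $\X$ be the set of possible values of $X$. In Model A we set $K=1$ and identify $i$ with $\{i\}$. The prior is uniform; any other positive prior changes the least error probability by a bounded factor. Let $\ell_a(y|x)$ be the density of $Y_k$ given $A_k=a$ and $X=x$, divided by $f_0(y)$. Following \cite{hm}, the \emph{preference} of $x$ is
\[
m_k[x]\triangleq\sum_{j<k}\ln\ell_{A_j}(Y_j|x).
\]
In both models $m_k[x]=\sum_{i\in x}m_k[i]$, where in Model B $m_k[i]$ is the sum of $\ln(f_1/f_0)$ over the scans of sector $i$. We rank the sectors by $m_k[i]$, breaking ties by index, and let $T_k$ be the set of the $K$ best. The optimal decision is $T_L$. If $\Ez$ denotes expectation when the $Y_k$ are i.i.d.\ with density $f_0$, the misalignment probability is
\begin{equation}\label{eq:pe}
\Pe=\frac1{|\X|}\,\Ez\sum_{x\ne T_L}e^{m_L[x]}.
\end{equation}

\noindent\textbf{Data communication:} The remaining slots carry data if alignment succeeds, so the normalized throughput is $(1-L/\Nf)(1-\Pe)$.

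\section{Problem Formulation and Solution}\label{sec:sol}
Let $\Pe^*(L)$ be the infimum of \eqref{eq:pe} over all policies, which may depend on $L$ and on all past measurements. Randomization does not help, as one sees by conditioning on the random seed. We seek
\[
E^*\triangleq\lim_{L\to\infty}-\frac1L\ln\Pe^*(L).
\]
The existence of this limit is part of each theorem. For a distribution $p$ on $\X$, define
\[
H_a(p)\triangleq-\ln\Ez\prod_x\ell_a(Y|x)^{p[x]},\qquad \bar p[i]\triangleq\sum_{x\ni i}p[x].
\]
In both models, the set of beams is compact, and $\ell_a(y|x)$ is positive and continuous in $a$. It is also dominated by an $\Ez$-integrable function, namely $e^{y\rho/(1+\rho)}$ in Model A and $1+f_1/f_0$ in Model B. Hence $H_a(p)$ is continuous and bounded.

\subsection{Capped Belief}
Fix $\gamma\in(0,1)$ and $\eta\in(0,1]$. The \emph{capped belief} in slot $k$ is
\begin{equation}\label{eq:cap}
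p_k[x]\propto\exp\{\eta\, m_k[x]-\theta\,|x\cap T_k|\},
\end{equation}
where $\theta\ge0$ is the least value for which $\sum_{i\in T_k}\bar p_k[i]\le K-1+\gamma$. Such a value exists because the sum tends to at most $K-1$ as $\theta\to\infty$. Either $\theta=0$, or the cap holds with equality.

\begin{lemma}\label{lem:ach}
There is a function $\delta(\eta)$, depending only on the model and tending to $0$ as $\eta\to0$, with the following property. If a policy satisfies $H_{A_k}(p_k)\ge E$ in every slot and for every history, then
\[
\Pe\le|\X|^{1/\eta}\,e^{-L(E-\delta(\eta))}.
\]
\end{lemma}
\begin{proof}
For $T\in\X$, let $\mathcal P_T$ be the set of distributions with $\sum_{i\in T}\bar p[i]\le K-1+\gamma$. With $\mathsf S$ denoting entropy, define
\[
\phi_T(m)\triangleq\max_{p\in\mathcal P_T}\big\{\langle p,m\rangle+\mathsf S(p)/\eta\big\}.
\]
Every $p$ with $p[T]=0$ belongs to $\mathcal P_T$. Therefore
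\begin{equation}\label{eq:dom}
\phi_T(m)\ge\frac1\eta\ln\sum_{x\ne T}e^{\eta m[x]}\ge\ln\sum_{x\ne T}e^{m[x]}.
\end{equation}

Next, $T_k$ minimizes $\phi_T(m_k)$ over $T$. To see this, let $T'$ be obtained from $T$ by replacing a sector $j$ with a sector $i\notin T$ such that $m_k[i]\ge m_k[j]$, and take $p\in\mathcal P_{T'}$. If $\bar p[j]\le\bar p[i]$, then $p\in\mathcal P_T$. Otherwise, exchanging $i$ and $j$ in $p$ gives an element of $\mathcal P_T$ with the same entropy, and changes $\langle p,m_k\rangle$ by $(m_k[i]-m_k[j])(\bar p[j]-\bar p[i])\ge0$. Hence $\phi_{T'}(m_k)\le\phi_T(m_k)$. Finitely many such replacements lead from $T$ to $T_k$.

Let $\Phi_k\triangleq\phi_{T_k}(m_k)$. For $p\in\mathcal P_{T_k}$, substituting \eqref{eq:cap} into the divergence $D(p\|p_k)$ gives
\[
\eta\langle p,m_k\rangle+\mathsf S(p)=\eta\langle p_k,m_k\rangle+\mathsf S(p_k)-D(p\|p_k)+\theta\sum_{i\in T_k}(\bar p[i]-\bar p_k[i]).
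\]
The last term is nonpositive. So $p_k$ attains $\Phi_k$, and
\begin{align*}
\Phi_{k+1}\le\phi_{T_k}(m_{k+1})&\le\Phi_k+\max_p\big\{\langle p,m_{k+1}-m_k\rangle-D(p\|p_k)/\eta\big\}\\
&=\Phi_k+\frac1\eta\ln\sum_xp_k[x]\,\ell_{A_k}(Y_k|x)^\eta.
\end{align*}
By dominated convergence, $\ln\Ez(\sum_xp[x]\ell_a(Y|x)^\eta)^{1/\eta}$ extends continuously to $\eta=0$, jointly in $(a,p,\eta)$, with value $-H_a(p)$. By compactness it is at most $-H_a(p)+\delta(\eta)$, with $\delta(\eta)\to0$. Thus $\Ez e^{\Phi_{k+1}}\le e^{-E+\delta(\eta)}\Ez e^{\Phi_k}$. The lemma follows from $\Phi_0\le\eta^{-1}\ln|\X|$, \eqref{eq:pe} and \eqref{eq:dom}.
\end{proof}

\subsection{Converse}
The next lemma identifies an error event that no policy can avoid. In its first phase the measurements leave all candidates plausible. In its second phase the runner-up catches the leader at the deadline.

\begin{lemma}\label{lem:con}
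Let $\mathcal J\subseteq\X$ with $|\mathcal J|\ge2$, let $0<\gamma\le1/|\mathcal J|$, and set $q=(1-\gamma)/(|\mathcal J|-1)$. Let $h$ be concave on $[0,1]$, with $h(s)\ge h(1-s)$ for $s\le1/2$, $h(\gamma)\le E$ and $h'(\gamma)\ge0$. Suppose that, for every beam $a$,
\begin{enumerate}
\item[(i)] $H_a(p)\le E$ for every $p$ supported on $\mathcal J$ with $\max_xp[x]\le q$;
\item[(ii)] $H_a(p)\le\max\{h(s),h(1-s)\}$ whenever $p$ puts masses $s$ and $1-s$ on two elements of $\mathcal J$.
\end{enumerate}
Then $\limsup_{L\to\infty}-L^{-1}\ln\Pe^*(L)\le E$.
\end{lemma}
\begin{proof}
\emph{A submartingale.} Let $\mathcal Q$ be a finite set of pairs $(p,v)$, with $p$ a distribution and $v$ real. Assume that $H_a(p)\le v$ for all $a$ and all $(p,v)$ in the convex hull of $\mathcal Q$. Set
\[
u_k(p,v)=\langle p,m_k\rangle-(L-k)v,\qquad U_k=\min_{\mathcal Q}u_k.
\]
Let $\mathcal Y_B$ be the set of $y$ with $|\ln\ell_a(y|x)|\le B/2$ for all $a,x$. Fix $\epsilon>0$. By domination, we can choose $B$ so that
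\[
\Ez\Big[\mathbf 1\{Y\in\mathcal Y_B\}\prod_x\ell_a(Y|x)^{p[x]}\Big]\ge e^{-H_a(p)-\epsilon/2}\quad\text{for all }a,p.
\]
If $Y_k\in\mathcal Y_B$, the increments $u_{k+1}-u_k$ over $\mathcal Q$ lie in an interval of length $B'=B+\max_{\mathcal Q}v-\min_{\mathcal Q}v$. Put $\zeta=4\epsilon/B'^2$ and $\tilde U_k=-\zeta^{-1}\ln\sum_{\mathcal Q}e^{-\zeta u_k}$. Then $U_k-C\le\tilde U_k\le U_k$, where $C=\zeta^{-1}\ln|\mathcal Q|$.

Let $(p,v)$ be the average of $\mathcal Q$ with weights proportional to $e^{-\zeta u_k}$. Hoeffding's lemma \cite{hoe} states that $\ln\mathbb Ee^{-\zeta Z}\le-\zeta\mathbb EZ+\zeta^2B'^2/8$ if $Z$ lies in an interval of length $B'$. For $Y_k\in\mathcal Y_B$, it gives
\[
\tilde U_{k+1}-\tilde U_k\ge\sum_xp[x]\ln\ell_{A_k}(Y_k|x)+v-\epsilon/2.
\]
Hence $e^{\tilde U_k+\epsilon k}$, set to zero once a measurement leaves $\mathcal Y_B$, is a submartingale under $\Ez$. For every policy and every stopping time $\tau$ with $k\le\tau\le L$,
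\begin{equation}\label{eq:sub}
\Ez\big[e^{U_\tau}\mathbf 1\{Y_k,\dots,Y_{\tau-1}\in\mathcal Y_B\}\,\big|\,Y_0,\dots,Y_{k-1}\big]\ge e^{U_k-\epsilon L-C}.
\end{equation}

\emph{First phase.} Let $\kappa=h'(\gamma)$. Let $m^{(1)}_k\ge m^{(2)}_k$ be the two largest preferences in $\mathcal J$, and put
\[
d_k=m_k^{(1)}-m_k^{(2)},\qquad W_k=\gamma m_k^{(1)}+(1-\gamma)m_k^{(2)}-(L-k)E.
\]
Let $\tau\le L$ be the first $k$ with $d_k\ge\kappa(L-k)$. For $x\in\mathcal J$, let $p^x$ give mass $\gamma$ to $x$ and mass $q\ge\gamma$ to each other element of $\mathcal J$. By (i), the set $\mathcal Q=\{(p^x,E):x\in\mathcal J\}$ is admissible. Taking $x$ to be the leader in $\mathcal J$ shows that $U_k\le W_k$.

Let $\Omega$ be the event that all measurements before $\tau$ lie in $\mathcal Y_B$. Since $U_0=-LE$, \eqref{eq:sub} gives
\begin{equation}\label{eq:ph1}
\Ez[e^{W_\tau}\mathbf 1_\Omega]\ge e^{-LE-\epsilon L-C_1},
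\end{equation}
with $C_1$ independent of $L$ and of the policy. On $\Omega$ the gap changes by at most $B$ per slot, and $d_0=0$. So $\Delta\triangleq d_\tau-\kappa(L-\tau)$ lies in $[0,B+\kappa]$.

\emph{Second phase.} The assumptions on $h$ imply
\[
\max\{h(s),h(1-s)\}=h(\min\{s,1-s\})\le E+\kappa(s-\gamma)\quad\text{on }[0,1].
\]
Let $x,x'$ be the two best elements of $\mathcal J$ at time $\tau$. Pair the point mass at $x$ with $v=E+\kappa(1-\gamma)$, and the point mass at $x'$ with $v=E-\kappa\gamma$. By (ii), this two-element set $\mathcal Q$ is admissible. For it,
\[
U_\tau=W_\tau+\min\{(1-\gamma)\Delta,-\gamma\Delta\},\qquad U_L=\min\{m_L[x],m_L[x']\}.
\]
Thus $U_\tau\ge W_\tau-B-\kappa$ on $\Omega$, and $e^{U_L}$ is at most the sum in \eqref{eq:pe}. Apply \eqref{eq:sub} from time $\tau$ to time $L$, and then \eqref{eq:ph1}. This gives $\Pe\ge e^{-LE-2\epsilon L-C_2}$, with $C_2$ independent of $L$ and of the policy. Since $\epsilon$ is arbitrary, the lemma follows.
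\end{proof}

\subsection{Shaped Beams}
Define
\[
c(s,t)\triangleq st+\ln(1-s+se^{-t}),\qquad t_w\triangleq\ln(1+\rho/w),\qquad c_w(s)\triangleq c(s,t_w).
\]
If the power is spread evenly over $w$ sectors whose total mass under $p$ is $s$, then $H_a(p)=c_w(s)$. A wider beam covers more mass at a lower SNR.

The \emph{second-best group policy} has parameters $\gamma\le1/n$ and $\eta$. In each slot, let $i_1,\dots,i_n$ be the sectors in rank order, and compute
\begin{equation}\label{eq:Pw}
P_w=(1-\gamma)\,\frac{\sum_{j=2}^{w+1}e^{\eta m_k[i_j]}}{\sum_{j=2}^{n}e^{\eta m_k[i_j]}},\qquad w=1,\dots,N.
\end{equation}
The policy picks a width $w$ that maximizes $c_w(P_w)$ and gives power $\rho/w$ to each of $i_2,\dots,i_{w+1}$. This takes $O(n\log n)$ operations per slot.

\begin{theorem}\label{thm:A}
In Model A, let $n\ge16$ and $\rho\le(n-1)^2/16$. The equation
\begin{equation}\label{eq:main}
c_1\big((n-1)q\big)=\max_{1\le w\le n-1}c_w(wq)
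\end{equation}
has a unique solution $q^*\in[\frac1n,\frac1{n-1})$, and $E^*$ is the common value of its two sides. The second-best group policy with $\gamma=1-(n-1)q^*$ and $\eta=L^{-1/2}$ attains $E^*$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

The left side of \eqref{eq:main} is the rate available against one strong rival, for which a narrow beam is best. The right side is the rate available against $n-1$ equal rivals, for which a wide beam may be best. The weight $\gamma$ of the leader balances the two.

Some limit on $\rho$ is necessary. Fix $n\ge3$ and let $\rho\to\infty$. By Lemma~\ref{lem:ach} with $\gamma=1/n$, illuminating all sectors but the leader achieves $c_N(N/n)\sim(N/n)\ln\rho$. At a solution of \eqref{eq:main}, the maximizer is not $w=N$, because $c_N<c_1$ on $(0,1)$. So the common value is at most $(1-1/N)\ln(1+\rho)$, which is eventually smaller.

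\subsection{Narrow Beams}
In Model B, let $\chi(s)\triangleq-\ln\int f_1^sf_0^{1-s}$, so that $H_a(p)=\chi(\bar p[a])$. This Chernoff curve is continuous and strictly concave on $[0,1]$, and it vanishes at both ends. For $0<E\le\max\chi$, define $\alpha=\alpha(E)$ and $\beta=\beta(E)$ by
\[
\{s:\chi(s)\ge E\}=[\alpha,1-\beta].
\]
Both increase continuously from $0$. Let $E_{\mathrm{nb}}$ be the largest $E\le\max\chi$ such that
\begin{equation}\label{eq:nb}
(n-K)\alpha+\min\{\alpha,\beta\}\le1,\qquad K\beta+\min\{\alpha,\beta\}\le1.
\end{equation}

\begin{theorem}\label{thm:B}
In Model B, suppose that $\chi(1-s)-\chi(s)$ does not change sign on $[0,1/2]$. Then $E^*=E_{\mathrm{nb}}$. If this difference is nonnegative, always scanning the $(K+1)$th-best sector attains $E^*$. If it is nonpositive, always scanning the $K$th-best sector attains $E^*$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:B}.
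\end{proof}

The difference vanishes at $0$ and $1/2$, so the hypothesis holds whenever $\chi''(1-s)-\chi''(s)$ has constant sign on $(0,1/2]$. In a one-parameter exponential family, $-\chi''(s)$ is proportional to the variance at the interpolated natural parameter. This variance is monotone for Gaussian-mean, Poisson and exponential laws, and it is even and unimodal for Bernoulli laws. The hypothesis therefore holds for all of them. For Rayleigh fading, $\chi=c_1$ and the difference is nonnegative. Unlike in the sequential problem \cite{cz}, the choice between the two ranks depends on the noise alone, and not on $n$ or $K$.

\begin{corollary}\label{cor}
Assume the hypotheses of Theorem~\ref{thm:A}, and let $E_{\mathrm{nb}}$ refer to $K=1$ and $\chi=c_1$.
\begin{enumerate}
\item[(a)] Narrow beams attain $E^*$ if and only if $w=1$ is a maximizer in \eqref{eq:main} at $q^*$. This holds when $\rho\le2$.
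\item[(b)] If $\rho=\lambda n$ with $\lambda>0$ fixed and $n\to\infty$, then $E^*\to\max_{0<s<1}c(s,\ln(1+\lambda/s))>0$, whereas $E_{\mathrm{nb}}\le\ln(1+\rho)/(n-1)$.
\item[(c)] For fixed $n$ and $\rho$, the largest normalized throughput is $1-(1+o(1))\ln\Nf/(E^*\Nf)$ as $\Nf\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

\section{Numerical Results}\label{sec:num}
We evaluate \eqref{eq:main} and \eqref{eq:nb} for the configuration of \cite{hm}: $n=32$, $G=14$\,dB and $g=-11$\,dB. Theorem~\ref{thm:A} then applies up to $\Lambda\approx4.7$\,dB. The values below come from the formulas, not from simulation, and the exponents are in nats per slot.
\begin{center}
\begin{tabular}{ccccc}
\hline
$\Lambda$ & $\rho$ & maximizer $w$ & $E_{\mathrm{nb}}$ & $E^*$\\
\hline
$-10$\,dB & $2.48$ & $1$ & $0.0168$ & $0.0168$\\
$0$\,dB & $23.2$ & $7$ & $0.0711$ & $0.1387$\\
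\hline
\end{tabular}
\end{center}
At $-10$\,dB, no beam shape improves on the exponent of the narrow second-best policy. At $0$\,dB, the best beam against equal rivals covers seven sectors, and shaping multiplies the exponent by $1.95$. By Corollary~\ref{cor}(c), it divides the throughput loss of long frames by the same factor.

\section{Conclusions}\label{sec:conc}
We have determined the optimal misalignment exponent over all adaptive beam shapes for one Rayleigh-faded path, when $n\ge16$ and $\rho\le(n-1)^2/16$. It is attained by an equal-power beam on the sectors ranked just below the leader. We have also found the optimal narrow-beam exponent for several paths, when the Chernoff curve does not cross its mirror image. We have not determined the exponent outside these ranges, or for analog beamformers that cannot cover non-adjacent sectors.

\appendices
\section{Proof of Theorem~\ref{thm:A}}\label{app:A}
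For $t>0$, write $z=1-e^{-t}$ and $r=t/(e^t-1)$. Then
\[
\partial_sc=t-\frac z{1-sz},\qquad\partial_s^2c=-\frac{z^2}{(1-sz)^2},\qquad\partial_tc=s\Big(1-\frac{e^{-t}}{1-sz}\Big).
\]
We use three elementary facts.

(F1) The function $c$ is concave in $s$ and convex in $t$. It vanishes when $s\in\{0,1\}$ or $t=0$, and it is strictly increasing in $t$ for $0<s<1$. Hence $c(\vartheta s,t')\ge\vartheta(t'/t)c(s,t)$ for $0\le\vartheta\le1$ and $t'\ge t$.

(F2) For $s\le1/2$, we have $c(1-s,t)\ge c(s,t)$. Indeed, the difference is concave on $[0,1/2]$ and vanishes at both ends.

(F3) The peak of $c(\cdot,t)$ is at $s^*(t)=1/z-1/t=1-(1-r)/t$, where $z/(1-s^*z)=t$. Moreover,
\begin{equation}\label{eq:elem}
t(2+t)\le2(e^t-1),\qquad\frac1{2+t}\le\frac{1-r}t\le\frac12.
\end{equation}
The first two inequalities follow from $e^t-1\ge t+t^2/2$, and the last from $r+t/2=(t/2)\coth(t/2)\ge1$.

\begin{proof}[Proof of Theorem~\ref{thm:A}]
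Let $\Gamma(q)$ denote the right side of \eqref{eq:main}. At $q=1/N$, we have $c_1(Nq)=0<\Gamma(q)$. At $q=1/n$, fix $w\le N$ and let $u=\min\{wq,1-wq\}\ge q$. By (F2) and monotonicity in $t$,
\begin{align*}
c_w(wq)&\le c\big(1-u,\ln(1+q\rho/u)\big)=\ln(1+q\rho)-u\ln(1+q\rho/u)\\
&\le\ln(1+q\rho)-q\ln(1+\rho)=c_1(Nq).
\end{align*}
So \eqref{eq:main} has a solution $q\in[1/n,1/N)$. Fix any such solution, let $E$ be the common value, and set $\gamma=1-Nq\in(0,1/n]$.

\emph{Achievability.} The leader has mass at least $1/n$ in \eqref{eq:cap} when $\theta=0$. Hence $p_k[i_1]=\gamma$, and $P_w$ in \eqref{eq:Pw} is the mass of $\{i_2,\dots,i_{w+1}\}$ under $p_k$. By Lemma~\ref{lem:width} below, the policy has $H_{A_k}(p_k)\ge E$. Lemma~\ref{lem:ach} with $\eta=L^{-1/2}$ gives $\Pe\le e^{-LE+o(L)}$.

\emph{Converse.} Apply Lemma~\ref{lem:con} with $\mathcal J=\X$ and $h(s)=c_1(1-s)$. We have $h(\gamma)=E$, and $h(s)\ge h(1-s)$ for $s\le1/2$ by (F2). By (F3), $h$ is strictly increasing up to $1/(2+t_1)$. This exceeds $1/n$, because $t_1\le\ln(1+N^2/16)<N-1$. Condition (i) is Lemma~\ref{lem:flat} below. For (ii), let $p$ put masses $s$ and $1-s$ on sectors $i$ and $j$, with $a_i\ge a_j$. Then $H_a(p)=c(s,\ln\frac{1+a_i}{1+a_j})\le c_1(s)$, as required.

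Thus $E^*=E=h(1-Nq)$ for every solution $q$. Since $h$ is strictly increasing on $[0,1/n]$, the solution is unique.
\end{proof}

In the two remaining lemmas, $N\ge15$, $\rho\le N^2/16$ and $1/n\le q<1/N$. In particular, $q^2\rho\le1/16$.

\begin{lemma}\label{lem:flat}
If $\max_ip[i]\le q$, then $H_a(p)\le\Gamma(q)$ for every beam $a$.
\end{lemma}
\begin{proof}
Write $p_i=p[i]$ and $\sigma_i=1+a_i$. Add an index $0$ with $\sigma_0=1$ and $p_0=1-\sum_{i\ge1}p_i$. We maximize
\[
F=\sum_{i\ge0}p_i\ln\sigma_i+\ln\sum_{i\ge0}\frac{p_i}{\sigma_i}
\]
subject to $p_0\ge0$, $\sum_i(\sigma_i-1)\le\rho$, and $0\le p_i\le q$, $\sigma_i\ge1$ for $i\ge1$. When $p_0=0$, direct integration gives $F=H_a(p)$. So it suffices to show that the maximum, which exists and is positive, is at most $\Gamma(q)$.

\emph{First-order conditions.} Take a maximizer, and call $i$ \emph{lit} if $p_i>0$ and $\sigma_i>1$. Without changing $F$, we may set $p_i=0$ and $\sigma_i=1$ for all other $i\ge1$. Let $\bar\sigma=(\sum_ip_i/\sigma_i)^{-1}$ and $r_i=\bar\sigma/\sigma_i$. Then
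\[
\frac{\partial F}{\partial p_i}=\ln\sigma_i-\bar\sigma\Big(1-\frac1{\sigma_i}\Big),\qquad\frac{\partial F}{\partial\sigma_i}=\frac{p_ir_i(1-r_i)}{\bar\sigma}.
\]
Since $F>0$, the largest lit $\sigma_i$ exceeds $\bar\sigma$, so every maximizer uses all the power. This forces $p_0>0$: otherwise, dividing the lit $\sigma_i$ by their minimum would preserve $F$ and save power. Power can be moved between lit indices, so $p_ir_i(1-r_i)$ has the same positive value for all of them. Also, $\partial F/\partial p_i\ge0$ for lit $i$, with equality if $p_i<q$.

\emph{Second-order condition.} Take distinct lit indices $i,j$, and write $p=p_i$, $r=r_i$ and $r'=r_j$. For small $\epsilon$, increase $p_i$ by $\epsilon u$ at the expense of $p_0$, and move power $\epsilon\sigma_i$ from $j$ to $i$. Here $u$ is arbitrary if $p_i<q$, and $u=0$ otherwise. The first derivative of $F$ at $\epsilon=0$ vanishes. Using $p_j=pr(1-r)/(r'(1-r'))$, the second derivative is
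\begin{equation}\label{eq:hess}
F''=2u(1-r)-\Big(u\bar\sigma\big(1-\tfrac1{\sigma_i}\big)+b\Big)^2-p(1-2r)-p(1-2r')\frac{(1-r)r'}{r(1-r')},
\end{equation}
where $b=p(r-r')/(1-r')$. At a maximizer, $F''\le0$.

\emph{Every lit index has mass $q$.} Suppose that $i$ is lit and $p_i<q$, and put $t=\ln\sigma_i$. Then $\bar\sigma(1-1/\sigma_i)=t$, so $r=t/(e^t-1)$ as in (F3). If $i$ were the only lit index, we would have $p_i=s^*(t)\ge1/2>q$. So there is another lit index $j$.

The function $\ln\sigma/(1-1/\sigma)$ is increasing. It equals $\bar\sigma$ at $\sigma_i$ and is at least $\bar\sigma$ at every lit level. Hence $\sigma_i$ is the smallest lit level. It follows that $r'\le r$ and $0\le b\le pr$. It also follows that
\[
1-\frac1{\bar\sigma}=\sum_{l\ge1}\frac{p_la_l}{\sigma_l}\le\frac{q\rho}{\sigma_i}.
\]
Since $\sigma_i(1-1/\bar\sigma)=a_is^*(t)\ge a_i/2$, we obtain $a_i\le2q\rho$.

Choose $u$ so that $ut+b=(1-r)/t$. The first two terms of \eqref{eq:hess} become $(1-r)^2/t^2-2b(1-r)/t$. By \eqref{eq:elem}, $2b(1-r)/t\le pr$. The last term of \eqref{eq:hess} is at least $-p(1-r)$. Therefore
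\[
F''\ge\frac{(1-r)^2}{t^2}-2p(1-r)\ge(1-r)\Big(\frac1{t(2+t)}-2q\Big).
\]
This is positive, because $2qt(2+t)\le4qa_i\le8q^2\rho\le1/2$. We have reached a contradiction.

\emph{All lit levels are equal.} If two lit indices have $r\ne r'$, then $r(1-r)=r'(1-r')$ gives $r'=1-r$. With $u=0$, \eqref{eq:hess} becomes $F''=q(1-q)(2r-1)^2/r^2>0$, again a contradiction.

The maximizer thus consists of $w$ lit indices, each with mass $q$ and power $\rho/w$. Since $p_0>0$ and $nq\ge1$, we have $w\le N$. Hence $F=c_w(wq)\le\Gamma(q)$.
\end{proof}

\begin{lemma}\label{lem:width}
Let $E=\Gamma(q)$ and suppose that $c_1(Nq)\ge E$. Consider $N$ nonnegative numbers with sum $Nq$, and let $P_j$ be the sum of the $j$ largest. Then $c_j(P_j)\ge E$ for some $j$.
\end{lemma}
\begin{proof}
Let $w$ attain $\Gamma(q)$, and set $s=wq$. For $j\le w$, write $\{c_j\ge E\}=[\alpha_j,\omega_j]$. These intervals shrink as $j$ grows. By (F1) and (F2),
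\[
\alpha_j\le s\,t_w/t_j,\qquad\omega_j\ge\omega_w\ge\max\{s,1-s\}.
\]
Since $P_w\ge s\ge\alpha_w$, there is a least $j\le w$ with $P_j\ge\alpha_j$. We show that $P_j\le\omega_j$. If $j=1$, this follows from $P_1\le Nq\le\omega_1$.

Let $j\ge2$, and put $\varphi(k)=k\ln(1+\rho/k)/(k+1)$. As the ratio of a concave function to a positive linear one, $\varphi$ is quasi-concave. Its minimum on $[1,w]$ is therefore at an endpoint, and
\[
P_j\le\frac j{j-1}P_{j-1}<\frac j{j-1}\alpha_{j-1}\le\frac{s\,t_w}{\varphi(j-1)}\le\max\Big\{\frac{2s\,t_w}{t_1},\ s+q\Big\}.
\]
It remains to show that both terms of the maximum are at most $\omega_w$.

\emph{First term.} If $s\le1/3$, it is at most $2s\le1-s$. If $s>1/3$, then $w>N/3\ge5$, so $\rho<9w^2/16\le w^2-2w$. This gives $(1+\rho/w)^2\le1+\rho$, that is, $2t_w\le t_1$. The term is then at most $s$.

\emph{Second term.} Suppose that $s+q>\omega_w$. Then $s>(1-q)/2>7/15$, and so $w\ge8$. Write $t=t_w$ and $s^*=s^*(t)$, and let $s'=s-q$. We have $s^*\le\omega_w<s'+2q$. We will show that $c_{w-1}(s')>c_w(s)$, which contradicts the choice of $w$.

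If $s'\ge s^*$, then $c_{w-1}(s')>c_w(s')\ge c_w(s)$. So let $s'<s^*$. By (F3), $|c_w''|\le t^2$ on $[0,s^*]$, whence
\begin{equation}\label{eq:loss}
c_w(s)-c_w(s')\le c_w(s^*)-c_w(s')<2q^2t^2.
\end{equation}
Also by (F3), $\partial_tc(s',t)\ge s'(1-r)\ge s't/(2+t)$. Moreover, $t_{w-1}-t=\ln(1+z/(w-1))\ge z/w$. Convexity in $t$ now gives
\begin{equation}\label{eq:gain}
c_{w-1}(s')-c_w(s')\ge\frac{w-1}w\cdot\frac{qzt}{2+t}\ge\frac78\cdot\frac{qzt}{2+t}.
\end{equation}
Finally, \eqref{eq:elem} and $e^t=1+q\rho/s$ yield
\[
\frac{2qt(2+t)}z\le4qe^t=4q+\frac{4q^2\rho}s\le\frac4{15}+\frac{15}{28}<\frac78.
\]
So the gain in \eqref{eq:gain} exceeds the loss in \eqref{eq:loss}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:B} and Corollary~\ref{cor}}\label{app:B}
\begin{proof}[Proof of Theorem~\ref{thm:B}]
Replacing $X$ by its complement exchanges $f_0$ with $f_1$, $\alpha$ with $\beta$, and $K$ with $n-K$, and it reverses the ranking. The arguments below hold for any rule of breaking ties. We may therefore assume that $\chi(1-s)\ge\chi(s)$ on $[0,1/2]$. Then $\beta\le\alpha$ for every $E$, and \eqref{eq:nb} reads
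\[
(n-K)\alpha+\beta\le1,\qquad(K+1)\beta\le1.
\]

\emph{Achievability.} Take $E=E_{\mathrm{nb}}$ and $\gamma=\beta$, and let $a$ be the $(K+1)$th-best sector. By \eqref{eq:cap}, the marginals $\bar p_k[i]$ are ordered like the numbers $\eta m_k[i]-\theta\mathbf 1\{i\in T_k\}$, and they sum to $K$. Thus $a$ has the largest marginal outside $T_k$, and
\[
\bar p_k[a]\ge\frac{1-\beta}{n-K}\ge\alpha.
\]
If the cap holds with equality, then $\bar p_k[a]\le1-\beta$. Otherwise $\theta=0$, so $K$ other marginals are at least $\bar p_k[a]$, and $\bar p_k[a]\le K/(K+1)\le1-\beta$. In both cases $H_a(p_k)\ge E$. The policy does not depend on $\eta$, so we may let $\eta\to0$ in Lemma~\ref{lem:ach}.

\emph{Converse.} Use Lemma~\ref{lem:con} with $h(s)=\chi(1-s)$. Condition (ii) always holds, since the marginals of a two-point distribution lie in $\{0,s,1-s,1\}$. With $E=\max\chi$ and small $\gamma$, condition (i) is trivial, so the exponent is at most $\max\chi$.

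Now let $E_{\mathrm{nb}}<E\le\max\chi$. For $\gamma\le\beta$, we have $h(\gamma)\le E$ and $h'(\gamma)\ge0$. One of the two conditions in \eqref{eq:nb} fails.

If $(n-K)\alpha+\beta>1$, let $\mathcal J$ consist of the $n-K+1$ hypotheses that contain a fixed set of $K-1$ sectors. Take $\gamma=\min\{\beta,1/|\mathcal J|\}$, so that $q\le\alpha$. For $p$ supported on $\mathcal J$, $H_a(p)$ equals $0$ or $\chi(p[x])$ for some $x$. Hence (i) holds.

If $(K+1)\beta>1$, let $\mathcal J$ consist of the $K+1$ hypotheses contained in a fixed set of $K+1$ sectors. Take $\gamma=q=1/(K+1)<\beta$. Now $H_a(p)$ equals $0$ or $h(p[x])$ for some $x$, and (i) holds again.

Letting $E\downarrow E_{\mathrm{nb}}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) At $E=E^*$, the proof of Theorem~\ref{thm:A} shows that $\beta=1-Nq^*\le1/n$. So \eqref{eq:nb} holds if and only if $\alpha\le q^*$, that is, $c_1(q^*)\ge E^*$.

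For the second claim, let $t=\ln(1+q\rho/s)$. The total derivative of $c(s,t)$ in $s$ is
\[
t-z-\frac{z^2}{1-sz}\le-\ln(1-z)-z-z^2.
\]
The right side vanishes at $z=0$, decreases and then increases, and is negative at $z=2/3$. If $\rho\le2$, then $z\le2/3$ for all $s\ge q$. Hence $c_w(wq)$ decreases in $w$.

(b) Here $q^*\rho\to\lambda$, and the points $wq^*$ become dense in $(0,1)$. The function $c(s,\ln(1+\lambda/s))$ extends continuously to $s=0$, locally uniformly in $\lambda$, which gives the limit. By \eqref{eq:nb}, $E_{\mathrm{nb}}=c_1(\alpha)\le\alpha t_1\le t_1/N$.

(c) The throughput loss is $L/\Nf+(1-L/\Nf)\Pe^*(L)$. Choosing $L=\lceil(1+\epsilon)\ln\Nf/E^*\rceil$ makes the second term $o(1/\Nf)$. If $L\le(1-\epsilon)\ln\Nf/E^*$, the second term is at least $\Nf^{-1+\epsilon-o(1)}$, because $\Pe^*$ is nonincreasing. For larger $L$, the first term is at least $(1-\epsilon)\ln\Nf/(E^*\Nf)$. Let $\epsilon\to0$.
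\end{proof}

\end{document}
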